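\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof for the Double-Wide Ad Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gu, P\'al and Ryan introduced an auction for ads that take up one or two squares
of a product grid. For separable click-through rates with non-increasing
position multipliers, they gave quadratic-time algorithms for the optimal layout
and for generalized second prices. We give a short, self-contained proof of this
result, in the same model and with the same bounds. The ads that are not shown
are lined up past the end of the page. One identity then prices every ad,
whatever its width, and whether a lower bid would move it or remove it. The
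original price formula overlooks the latter possibility. We also compute all
Vickrey-Clarke-Groves prices within the same quadratic bound, in place of the
original cubic one.
\end{abstract}

\section{Introduction}
\label{section:introduction}

Retail websites arrange their products in a grid and sell some of its squares to
advertisers. In the auction of \citet{GPR}, an ad is either \emph{single-slot},
taking one square, or \emph{double-wide}, taking two neighboring squares of a
row. The auction picks the layout that maximizes the expected sum of the bids of
the clicked ads. It charges each ad, per click, the lowest bid with which the
layout would have stayed as it is. These \emph{GSP-like prices} extend the
generalized second-price (GSP) rule of sponsored search \citep{EOS,Varian}.

The main result of \citet{GPR}, which they state in running text, is that the
layout and all the prices can be computed quickly. In precise form it reads as
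follows.

\begin{theorem}
\label{theorem:main}
Suppose that click-through rates are separable with non-increasing position
multipliers (Definition~\ref{definition:separable}). Consider $N$ ads, a reserve
price $r \ge 0$, and a grid with $T \ge 1$ available squares. Let $N_2$ be the
number of double-wide ads that meet the reserve, and let
$n_2 = \min\{N_2, \lfloor T/2 \rfloor\}$. After the ads are sorted in
$O(N \log N)$ time, an optimal layout and the GSP-like prices of all the ads in
it can be computed in $O(T(n_2+1))$ time and space.
\end{theorem}

Time counts arithmetic operations and comparisons. The original paper pads the
number $N_1$ of single-slot ads to at least $T$ and abbreviates this bound to
$O(N_1N_2)$.

Our proof keeps the zero-bid padding, the two-index dynamic program, and the
forward and backward tables of \citet{GPR}. It is simpler because of two changes.
First, their paths stop when the page is full, whereas ours continue through
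worthless positions beyond it. All paths then have the same endpoint and place
the same ads, and leaving the page is just a case of being placed late. Second,
they price an ad from the edges that place it, with a separate derivation for
each width. We price it from the vertices at which it is next in its list,
without asking whether it is placed there, or even whether it fits. This gives
the exact answer because a delay can only lower the ad's multiplier.

What remains is one exchange argument (Lemma~\ref{lemma:queue}) and one identity
(Lemma~\ref{lemma:identity}). We need no separate argument about gaps, no search
for the best endpoint, and no cases by width. Nor do we need a case for ads that
are pushed off the page. That case is missing from the original formula, which
can therefore undercharge; Section~\ref{section:pricing} has an example.

We know of no other proof of Theorem~\ref{theorem:main}, but several related
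ideas are older. Dynamic programming over the numbers of jobs taken from each
group appears in \citet{Psaraftis}, and putting rejected jobs after the deadline
is a standard scheduling device \citep{LM}. \citet{CKSW} derive prices for ads of
different sizes from an upper envelope of linear functions, which they
approximate by local search. \citet{HS} combine forward and backward distances to
obtain Vickrey prices for shortest paths. For several types of unit-size ads,
\citet{CMSW} compute Vickrey-Clarke-Groves (VCG) prices as fast as the
allocation, using the Hungarian algorithm.

\subsection{Structure of the paper}

Section~\ref{section:model} recalls the model. Section~\ref{section:layout}
proves the layout half of Theorem~\ref{theorem:main}, and
Section~\ref{section:pricing} proves the pricing half.
Section~\ref{subsection:vcg} obtains VCG prices within the same bound.
Section~\ref{section:extensions} allows more than two ad formats.

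\section{Click-through rate model}
\label{section:model}

The squares of the grid are numbered $1,2,\dots,S$ row by row, and the position
of an ad is its leftmost square. \citet{GPR} use the following version of the
separable model of \citet{AGM}.

\begin{definition}[Separable click-through rates]
\label{definition:separable}
Each ad $i$ has a factor $\alpha_i > 0$. There are position multipliers
$\beta_1 \ge \dots \ge \beta_S > 0$ and
$\gamma_1 \ge \dots \ge \gamma_{S-1} > 0$. At position $s$, ad $i$ is clicked
with probability $\alpha_i \beta_s$ if it is single-slot and
$\alpha_i \gamma_s$ if it is double-wide.
\end{definition}

\section{Layout algorithm}
\label{section:layout}

\subsection{Input}

Besides its factor, each ad $i$ has a bid $b_i \ge 0$ and a width
$k \in \{1,2\}$. Its \emph{score} is $b_i \alpha_i$. The available squares
$s_1 < \dots < s_T$ are partitioned into given \emph{blocks}, each a run of
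consecutive squares of one row. The position multipliers and the reserve price
$r$ complete the input.

From now on we call square $s_t$ simply $t$, and we add imaginary positions
$T+1, T+2, \dots$ after the page. With $\gamma_S = 0$, put
$$
\mu_1(t) = \beta_{s_t} \, , \quad \mu_2(t) = \gamma_{s_t} \quad (t \le T) \, ,
\qquad\qquad \mu_1(t) = \mu_2(t) = 0 \quad (t > T) \, .
$$
Both sequences are non-increasing. Position $t$ is \emph{allowed} for width $k$
if $t, \dots, t+k-1$ lie in one block, or if $t > T$.

\subsection{Optimization problem}

A \emph{layout} puts some of the ads with $b_i \ge r$ at allowed positions
$t \le T$, without overlaps. Squares may stay empty. An ad of width $k$ and score
$x$ at position $t$ contributes $x \mu_k(t)$, and the \emph{efficiency} of the
layout is the sum of these contributions. A layout is \emph{optimal} if its
efficiency is maximum.

\subsection{Algorithm}

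\subsubsection{Preprocessing}

Discard the ads with $b_i < r$. For $k=1,2$, let \emph{list $k$} consist of the
remaining ads of width $k$ in non-increasing order of score, with ties broken by
ad number, followed by an unlimited supply of \emph{blanks} of width $k$ and
score $0$. Write $x_k(j)$ for the score of the $j$-th entry. Put $n_1 = T$, and
note that no layout has more than $n_2$ double-wide ads.

A \emph{queue} is an interleaving of the first $n_1$ entries of list $1$ with the
first $n_2$ entries of list $2$. It must keep the order of each list, and when it
is laid out end to end from position $1$, every entry must land on an allowed
position. Its \emph{value} is the sum of the contributions of its entries. The
non-blank entries at positions $t \le T$ form the layout that the queue
\emph{displays}. The efficiency of this layout equals the value of the queue.

\begin{lemma}
\label{lemma:queue}
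For every layout there is a queue whose value is at least the efficiency of the
layout. Hence a queue of maximum value displays an optimal layout.
\end{lemma}

\begin{proof}
Fill the empty squares with blanks of width $1$. The page is now cut into tiles,
at most $n_k$ of them of width $k$. For each $k$, go through the tiles of width
$k$ from first to last, and swap the $j$-th entry of list $k$ into the $j$-th
tile if it is not there already. This entry comes from a later tile or from off
the page, so its multiplier rises by some $a \ge 0$. The entry it replaces is
later in the list, so its score is smaller by some $a' \ge 0$. The swap adds
$aa' \ge 0$ to the efficiency. Finally, append the unused entries among the first
$n_k$ of each list, in order, after position $T$.
\end{proof}

\subsubsection{Dynamic programming}

A \emph{state} is an integer pair $q=(q_1,q_2)$ with $0 \le q_k \le n_k$. It
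records that $q_k$ entries of list $k$ have been placed, so the next position is
$t(q) = 1 + q_1 + 2q_2$. Let $e_1=(1,0)$, $e_2=(0,1)$ and $n=(n_1,n_2)$. Give the
step from $q$ to $q+e_k$ the weight
$$
w_k(q) = x_k(q_k+1) \, \mu_k(t(q))
$$
if $t(q)$ is allowed for width $k$, and $w_k(q) = -\infty$ otherwise. Queues are
exactly the paths of finite weight from $0$ to $n$, and value equals weight. The
maximum weights $M(q)$ of a path from $0$ to $q$ and $L(q)$ of a path from $q$ to
$n$ are given by $M(0) = L(n) = 0$ and
$$
M(q) = \max_{k \,:\, q_k > 0} \big\{ M(q-e_k) + w_k(q-e_k) \big\} \, , \qquad
L(q) = \max_{k \,:\, q_k < n_k} \big\{ w_k(q) + L(q+e_k) \big\} \, .
$$
Thus $V(q) = M(q) + L(q)$ is the best value of a queue through $q$, or $-\infty$
if there is none, and $V^* = L(0)$ is the best value of any queue.

The algorithm walks from $0$ to $n$, each time taking the smallest $k$ that
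attains the maximum defining $L(q)$. This traces the best queue $Q^*$ whose
sequence of widths is lexicographically first. The algorithm outputs the layout
$\pi^*$ that $Q^*$ displays, which is optimal by Lemma~\ref{lemma:queue}. There
are $(T+1)(n_2+1)$ states and each takes constant time and space. This proves the
layout half of Theorem~\ref{theorem:main}.

\section{Pricing algorithm}
\label{section:pricing}

The \emph{GSP-like price} $p_i$ of an ad $i$ shown in $\pi^*$ is the infimum of
the bids $z \in [0,b_i]$ for which the algorithm still outputs $\pi^*$, all other
bids being fixed. We take an infimum because a tie at the threshold may be broken
either way.

Fix such an ad $i$. Say that it is entry $j$ of list $k$, and let $\mu^*$ be its
multiplier in $\pi^*$. Let $C = \{q : q_k = j-1\}$ be the set of states at which
it is next in its list.

\begin{lemma}
\label{lemma:identity}
If the score of ad $i$ is lowered by $\delta \ge 0$ and the order of the lists is
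kept, the best value of a queue becomes
$$
\max_{q \in C} \big\{ V(q) - \delta \, \mu_k(t(q)) \big\} \, .
$$
\end{lemma}

\begin{proof}
Every queue places ad $i$ from some state $q \in C$. It was worth at most $V(q)$,
and it loses exactly $\delta \mu_k(t(q))$. Conversely, if $q \in C$ and $V(q)$ is
finite, a best queue through $q$ was worth $V(q)$. It places ad $i$ at $t(q)$ or
later, so it loses at most $\delta \mu_k(t(q))$.
\end{proof}

The value of $Q^*$ becomes $V^* - \delta\mu^*$, and $V^* \ge V(q)$ for all $q$.
So by Lemma~\ref{lemma:identity}, $Q^*$ remains a best queue if and only if
$\delta \le \Delta$, where
\begin{equation}
\label{equation:margin}
\Delta = \min \left\{ \frac{V^* - V(q)}{\mu^* - \mu_k(t(q))} ~:~
q \in C, \ \mu_k(t(q)) < \mu^* \right\} \in [0,\infty] \, .
\end{equation}
The minimum of the empty set is $\infty$. We claim that
\begin{equation}
\label{equation:price}
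p_i = \max \left\{ r, \ \frac{x_k(j+1)}{\alpha_i}, \
b_i - \frac{\Delta}{\alpha_i} \right\} \, .
\end{equation}

\begin{proof}[Proof of \eqref{equation:price}]
Call the right-hand side $p$, and note that $p \le b_i$. Let ad $i$ bid
$z < b_i$, and put $\delta = \alpha_i(b_i - z)$.

If $z < p$, the output changes. Indeed, if $z < r$, the ad is discarded. If
$\alpha_i z < x_k(j+1)$, the next ad in the list overtakes it, so ad $i$ can be
shown only after that ad, which is not so in $\pi^*$. Otherwise
$\delta > \Delta$, so some queue displays a layout more efficient than $\pi^*$.

If $z > p$, the lists keep their order and $0 < \delta < \Delta$, so $Q^*$ is
still a best queue. Its lead over any other queue is an affine function of
$\delta$ that is non-negative on $[0,\Delta)$. If the lead vanishes at an
interior point, it vanishes at $0$ as well. Thus no new ties arise, $Q^*$ is
still lexicographically first among the best queues, and the output is $\pi^*$.
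\end{proof}

Each state lies in the set $C$ of at most two ads, the next one in each list.
Evaluating \eqref{equation:margin} and \eqref{equation:price} for all the ads
shown therefore takes time proportional to the number of states. This completes
the proof of Theorem~\ref{theorem:main}.

\paragraph{An example.}
Take one block of two squares, $r=0$, and all factors and position multipliers
equal to $1$. Two single-slot ads bid $1$ each, and a double-wide ad bids $3$.
The double-wide ad wins, so $V^*=3$. The state $q=(2,0)$ has $V(q)=2$ and
$\mu_2(t(q))=0$. It attains the minimum $\Delta=1$, and the price is $2$, as it
should be. Formulas (14) and (18) of \citet{GPR} compare $\pi^*$ only with
layouts that still show the ad being priced. Here there is no other such layout,
so their rule charges the reserve price $0$.

\subsection{VCG pricing}
\label{subsection:vcg}

Let $V^*_{-i}$ be the optimal efficiency without ad $i$. As in \citet{GPR}, the
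VCG price of ad $i$ is the loss that it causes to the other ads, divided by its
click-through rate:
$$
\frac{V^*_{-i} - (V^* - b_i\alpha_i\mu^*)}{\alpha_i\mu^*} \, .
$$
The reserve serves here only to discard low bids. \citet{GPR} solve a new layout
problem for each ad, for a total time of $O(NN_1N_2)$. Two more tables are enough.

\begin{theorem}
\label{theorem:vcg}
Under the assumptions of Theorem~\ref{theorem:main}, the VCG prices of all the
ads shown can be computed in $O(T(n_2+1))$ time and space after sorting.
\end{theorem}

\begin{proof}
For $k=1,2$, let $L_k$ be the table $L$ computed with each score $x_k(m)$
replaced by $x_k(m+1)$, and with the other list unchanged. Let $i$, $j$, $k$ and
$C$ be as above. Deleting ad $i$ leaves the first $j-1$ entries of list $k$ in
place and shifts the rest by one. Lemma~\ref{lemma:queue} still holds with the
same $n_1$ and $n_2$, since it uses only that they bound the numbers of tiles.
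Every queue passes through some $q \in C$. Its steps before $q$ have the original
weights, and its steps after $q$ have the shifted ones. Hence
$$
V^*_{-i} = \max_{q \in C} \big\{ M(q) + L_k(q) \big\} \, .
$$
Again each state is used for at most two ads.
\end{proof}

\section{Extensions}
\label{section:extensions}

The proofs use the width of an ad only to compute $t(q)$ and to decide which
positions are allowed. Suppose, then, that there are $d$ formats. Format $k$ has
$N_k$ ads, an integer width $\omega_k \ge 1$, and its own multipliers
$\mu_k(1) \ge \dots \ge \mu_k(T) > 0$. Every ad shown must lie within one block.
Assume that $\omega_1 = 1$; this format may have no ads, and its blanks fill the
empty squares. Keep one list per format, sort tiles by format in
Lemma~\ref{lemma:queue}, and put
$$
n_1 = T \, , \qquad
n_k = \min\{N_k, \lfloor T/\omega_k \rfloor\} \quad (k \ge 2) \, , \qquad
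t(q) = 1 + \sum_{k=1}^d \omega_k q_k \, .
$$
The arguments above apply unchanged. For every fixed $d$, they give an optimal
layout, its GSP-like prices and its VCG prices in
$O\big(\prod_{k=1}^d (n_k+1)\big)$ time and space after sorting.

\citet{GPR} also describe two procedures for advertisers with several ads. These
call the layout and pricing algorithms as subroutines, and we do not analyze them
here.

\end{document}
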